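# The worst-case cost of sequential sampling via SIEVE

Claude

*Autonomous unpublished manuscript*

## Abstract

SIEVE is a sequential sampling method that repeatedly bisects the Delaunay edge with the largest sum of length and weighted response difference. Its cost for $N$ samples in dimension $d$ has been reported as $O(N^{2-1/d})$, with $O(N)$ candidate edges. We determine the worst case in exact arithmetic, for every fixed $d\ge2$ and fixed positive weight. The triangulation can have $\Theta(N^{\lceil d/2\rceil})$ simplices, and maintaining it can create $\Theta(N^{\lfloor d/2\rfloor+1})$ simplices. These are the largest orders possible for any sequence of points. They are attained from the vertices of a suitable simplex, for an open set of Lipschitz functions, and they persist with high probability under small bounded i.i.d. noise. For the unit cube, initialized at its vertices, we prove a quadratic lower bound. In these examples, the samples approach the boundary exponentially fast. Conversely, for noiseless Lipschitz responses on a polytope, the number of simplices created is at most $N$ times a factor polylogarithmic in the closest approach to the boundary.

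## KEYWORDS

adaptive sampling, Delaunay triangulation, edge bisection, lower bounds

## 1 | INTRODUCTION

When experiments are quick, the time spent choosing the next experiment can dominate the cost of a sequential design. For this situation, Benevento et al.<sup>1</sup> introduced SIEVE, which fits no model during sampling. It maintains a Delaunay triangulation of the design, scores each edge by its length and the responses at its ends, and samples the midpoint of the best edge.

The main argument for SIEVE is its speed. Section 4.1 of Ref. 1 gives the total complexity as $O(N^{2-1/d})$, against $O(N^4)$ for repeatedly fitting a Gaussian process. That analysis uses Watson's estimate for incremental triangulation<sup>2</sup> and a linear bound on the number of edges.<sup>3</sup> Neither holds for arbitrary point sets when $d\ge3$, since a Delaunay triangulation can have $\Theta(N^{\lceil d/2\rceil})$ simplices.<sup>4,5</sup> However, this does not settle the cost of SIEVE. Its points are midpoints of long Delaunay edges, generated from a fixed initial design, and one might expect them to be well spaced.

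Two lines of earlier work are closest to this question. The first concerns expensive inputs. Erickson<sup>6</sup> showed that good samples of smooth surfaces can have quadratic Delaunay triangulations. Ruppert's refinement algorithm<sup>7</sup> can take quadratic time,<sup>8</sup> although a time-optimal planar variant exists.<sup>9</sup> These lower bounds use inputs of growing size. The second line concerns recurrent behavior. It includes loops in midpoint-based Delaunay refinement,<sup>10</sup> nontermination of Ruppert's algorithm,<sup>11</sup> and the recently found degenerating orbits of longest-edge bisection without retriangulation.<sup>12,13</sup> These results address termination and the shape of elements.

In this paper, we show that SIEVE can build a worst-case triangulation by itself, starting from $d+1$ points. The worst-case number of simplices that it creates has exponent exactly $\lfloor d/2\rfloor+1$. Hence the bound $O(N^{2-1/d})$ fails for every $d\ge2$, and for $d\ge8$ the worst case exceeds $N^4$. The examples survive perturbation of the function, arbitrary resolution of tied scores, and small noise. They require exact arithmetic, because their samples converge geometrically to the boundary. We also prove that, without noise, a very close approach to the boundary is the only way for a Lipschitz function to make the triangulation expensive.

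Section 2 fixes the model, and Section 3 describes the construction. Section 4 states the bounds. Section 5 realizes the construction in specific domains, and Section 6 concludes. The two longer proofs are in the appendices.

## 2 | PROBLEM SETTING

Let $\mathcal D\subset\mathbb R^d$, $d\ge2$, be a convex polytope with nonempty interior. The initial design $X_0\subset\mathcal D$ is finite and contains the vertices of $\mathcal D$, and $\mathcal T_0$ is a Delaunay triangulation of it. Responses are $y(x)=f(x)+\epsilon(x)$, where $f$ is Lipschitz and the errors are i.i.d., possibly zero. Open sets of functions refer to the norm $\|f\|_\infty+\operatorname{Lip}(f)$.

Fix $\lambda>0$. Given $X_t$ and $\mathcal T_t$, SIEVE selects an edge $\{p,q\}$ that maximizes

$$S(p,q)=\|p-q\|+\lambda|y(p)-y(q)|, \tag{1}$$

with ties resolved arbitrarily, and adds its midpoint to form $X_{t+1}$. The triangulation is updated as in Algorithm 1 and Appendix B of Ref. 1. The $d$-simplices whose closed circumball contains the new point are removed, and the new point is joined to their vertices. In particular, every new simplex contains the new point. We write $S_f$ for the score (1) with $f$ in place of $y$.

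We use three measures of cost:

- $M_N$, the number of $d$-simplices of $\mathcal T_N$;
- $E_N$, the number of edges of $\mathcal T_N$;
- $W_N$, the number of distinct $d$-simplices occurring in $\mathcal T_0,\dots,\mathcal T_N$.

An implementation that stores and updates the triangulation needs memory $\Omega(M_N)$ and time $\Omega(W_N)$. One that scores every edge needs time $\Omega(E_N)$.

A *power function* is a function $\pi(x)=\|x\|^2+(\text{an affine function of }x)$. It is *empty* for $X_t$ if $\pi\ge0$ on $X_t$. We use two standard facts, which follow by lifting the points to a paraboloid.<sup>14</sup>

**(D1)** Every simplex of $\mathcal T_t$ has an empty power function vanishing at its vertices. Conversely, the zeros in $X_t$ of an empty power function have a convex hull that is triangulated by simplices of $\mathcal T_t$ with vertices among these zeros.

**(D2)** For a face $G$ of $\mathcal D$, the simplices of $\mathcal T_t$ contained in $G$ form a Delaunay triangulation of $X_t\cap G$. Thus (D1) can be applied within the affine hull of $G$.

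By the update rule, inserting a point outside $G$ leaves the triangulation of $G$ unchanged.

## 3 | PROPOSED CONSTRUCTION: BOOKS OF CYCLES

The construction combines two ideas. The first is classical: points on skew lines that touch a common empty sphere have a large Delaunay triangulation (see, e.g., Section 3.1 of the arXiv version of Ref. 6). The second makes SIEVE produce such lines. A point that is averaged with several fixed points in cyclic order approaches a periodic orbit along parallel rays. We run several such cycles in different faces of the domain, all approaching the same orbit. Their limiting scores then agree for every $f$, and we can arrange that a cycle that falls behind gains priority.

Let $m\ge2$ and $k\in\{m-1,m\}$. Take faces $F\subset F_j\subset G$ of $\mathcal D$, for $j=1,\dots,k$, of dimensions $m-1$, $m$, and $m+k-1$. We allow $G=\mathcal D$, and we call the $F_j$ *pages*. Take affinely independent *anchors* $a_1,\dots,a_m\in X_0\cap F$, indexed modulo $m$, and define the *sites*

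$$s_i=\frac1{1-2^{-m}}\sum_{l=1}^m2^{-l}a_{i-l}. \tag{2}$$

They satisfy $s_{i+1}=(s_i+a_i)/2$. In particular, they form an affine basis of the affine hull of $F$.

For each page, take a *seed* $x_{j,0}\in (X_0\cap F_j)\setminus F$ and an integer $\phi_j$. Put

$$u_j=x_{j,0}-s_{\phi_j},\qquad x_{j,n}=s_{\phi_j+n}+2^{-n}u_j,\qquad \kappa_{ij}=2\langle s_i-s_j,u_j\rangle .$$

We say that $x_{j,n}$ *belongs to site* $i$ if $i\equiv\phi_j+n \pmod m$. In that case, $\{x_{j,n},a_i\}$ is called a *leading pair*. Its midpoint is $x_{j,n+1}$.

Suppose that $u_1,\dots,u_k$ are linearly independent modulo the directions of $F$. A power function on the affine hull of $G$ is then specified freely, uniquely, and continuously by the $m+k$ numbers

$$\alpha_i=\pi(s_i),\qquad \beta_j=\langle\nabla\pi(s_j),u_j\rangle .$$

Since $\nabla\pi(s_i)-\nabla\pi(s_j)=2(s_i-s_j)$, we have

$$\pi(s_i+\tau u_j)=\alpha_i+(\beta_j+\kappa_{ij})\tau+\|u_j\|^2\tau^2. \tag{3}$$

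Let $\pi_*$ be the power function for which all $\alpha_i$ and $\beta_j$ vanish.

**Definition 1.** These data form a *book of type* $(k,m)$ if the following hold.

**(B1)** The $u_j$ are linearly independent modulo the directions of $F$, and $\kappa_{ij}>0$ whenever $i\ne j$.

**(B2)** $\pi_*>0$ on $X_0\cap G$.

**(B3)** In each page, the sphere through the anchors and the seed has no point of $X_0\cap F_j$ inside it, and it meets $X_0\cap F$ only in the anchors. The leading pair containing the seed is an edge of $\mathcal T_0$.

By (3), condition (B1) already implies (B2) at the seeds. The points $x_{j,n}$ with $n\ge1$ lie strictly inside the sphere in (B3), so none of them is in $X_0$.

We next describe the functions that drive a book. Let $X_\infty$ consist of $X_0$ and all the $x_{j,n}$. A *rival pair* is a nonleading pair of points of $X_\infty$ whose midpoint is not in $X_0$. For $x_{j,n}$ belonging to site $i$, write

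$$S_{j,n}=S_f(x_{j,n},a_i),\qquad \theta_i=\|s_i-a_i\|+\lambda\bigl(f(s_i)-f(a_i)\bigr).$$

**Definition 2.** A Lipschitz function $f$ is *admissible* if, with infima taken over all leading pairs,

**(A1)** $\inf S_{j,n}>\sup\{S_f(p,q):\{p,q\}\text{ is a rival pair}\}$ and $\inf\bigl(f(x_{j,n})-f(a_i)\bigr)>0$;

**(A2)** $\inf 2^n(S_{j,n}-\theta_i)>0$.

**Lemma 1.** *The admissible functions of a book form an open set. This set contains a polynomial if there are numbers $w_1,\dots,w_m$ and $\gamma>0$ such that*

$$\|x_{j,n}-a_i\|+w_i\ \ge\ \|x_{j,n}-a_l\|+w_l+\gamma \tag{4}$$

*whenever $x_{j,n}$ belongs to site $i$ and $l\ne i$.*

*Proof.* Condition (A1) is open in the supremum norm. Under (A1),

$$S_{j,n}-\theta_i=\|x_{j,n}-a_i\|-\|s_i-a_i\|+\lambda\bigl(f(x_{j,n})-f(s_i)\bigr). \tag{5}$$

Adding a small $g$ to $f$ changes this by at most $\lambda\operatorname{Lip}(g)\|u_j\|2^{-n}$. Hence (A2) is also preserved.

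Now assume (4), and let $A$ be large. Let $h$ be an affine function that vanishes on $F$ and equals $1$ at all seeds, so that $h(x_{j,n})=2^{-n}$. Prescribe

$$\lambda f(x)=A-\|x-a_i\|-w_i+\tfrac\gamma2h(x)$$

near $s_i$ and at all points belonging to site $i$. Prescribe $\lambda f(a_i)=-w_i$, and $\lambda f=A/2$ at the remaining points of $X_0$. Only finitely many points of $X_\infty$ lie outside small disjoint neighborhoods of the sites, so a smooth $f$ with these values exists.

Then $\theta_i=A$ and $S_{j,n}=A+\gamma2^{-n-1}$. By (4), a nonleading pair $\{x_{j,n},a_l\}$ has score at most $A-\gamma/2$. Every other pair has score at most $A/2+O(1)$. Thus $f$ is admissible for large $A$, and so is a polynomial sufficiently close to it in $C^1$. □

## 4 | COMPUTATIONAL ANALYSIS OF SIEVE

### 4.1 | Worst-case complexity

The following proposition turns a book into a lower bound. Its proof is in Appendix A.

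**Proposition 1.** *Let $f$ be admissible for a book of type $(k,m)$. There is $c>0$ such that every noiseless run satisfies, for all large $N$,*

$$M_N\ge cN^k,\qquad W_N\ge cN^m,\qquad E_N\ge cN^{\min(k,2)}. \tag{6}$$

*Moreover, there is $\bar\epsilon>0$ with the following property. For every $\delta\in(0,1)$, there are $c>0$ and $N_0$, independent of the noise law, such that for each $N\ge N_0$ the bounds (6) hold with probability at least*

$$1-\delta-(N+|X_0|)\,\mathbb P(|\epsilon|>\bar\epsilon).$$

Our main result is the following.

**Theorem 1.** *Fix $d\ge2$ and $\lambda>0$. Every run of SIEVE satisfies*

$$M_N=O(N^{\lceil d/2\rceil}),\qquad W_N=O(N^{\lfloor d/2\rfloor+1}).$$

*In each setting below, the conclusions of Proposition 1 hold for an open set of Lipschitz functions that contains a polynomial.*

*(a) The domain belongs to a certain nonempty open set of $d$-simplices, $X_0$ is its vertex set, and $(k,m)=(\lceil d/2\rceil,\lfloor d/2\rfloor+1)$.*

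*(b) The domain is an arbitrary polytope, $X_0$ consists of its vertices and $d+1$ suitably chosen further points, and $(k,m)$ is as in (a).*

*(c) The domain is $[0,1]^d$, $X_0$ is its vertex set, and $\mathcal T_0$ is any given Delaunay triangulation. Here $(k,m)=(1,2)$ if $d=2$, and $(k,m)=(2,2)$ if $d\ge3$.*

Thus both upper bounds are attained in (a) and (b), and also in (c) when $d\le3$. In all three settings, the number of candidate edges is quadratic when $d\ge3$.

*Proof of the upper bounds.* Stanley's upper bound theorem<sup>15</sup> implies that a simplicial $(r-1)$-sphere with $n$ vertices has $O(n^{\lfloor r/2\rfloor})$ facets. The same holds for a triangulated ball, by coning its boundary. Taking $r=d+1$ bounds $M_N$. The $d$-simplices created by one insertion correspond to the facets of the link of the new point. This link is a sphere or ball of dimension $d-1$, so it has $O(N^{\lfloor d/2\rfloor})$ facets. Summing over insertions bounds $W_N$. □

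The lower bounds are proved in Section 5.

*Remark 1.* If $|\epsilon|\le\bar\epsilon$ almost surely, the probability in Proposition 1 is at least $1-\delta$ for every large $N$. For Gaussian noise of variance $\sigma^2$, it is at least $1-2\delta$ as long as $2(N+|X_0|)\le\delta\exp(\bar\epsilon^2/2\sigma^2)$. Dilating the domain and initial design by $R$, and replacing $f$ by $Rf(\cdot/R)$, multiplies $\bar\epsilon$ by $R$. It preserves $c$, $N_0$, and the Lipschitz constant. Therefore, for any fixed $\sigma$, the lower bounds at budget $N$ hold on a domain of diameter $O(\sqrt{\log N})$.

*Remark 2.* Ref. 1 also notes that planar Delaunay triangulations can be computed in expected time $O(N\log N)$. That bound uses a random insertion order. Theorem 1(c) shows that the order chosen by SIEVE can create $\Theta(N^2)$ triangles in the unit square.

### 4.2 | Complexity at bounded precision

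Let $\rho_N$ be the smallest positive distance from a point of $X_N$ to the hyperplane of a facet of $\mathcal D$, and put

$$B_N=1+\log_2\bigl(\operatorname{diam}(\mathcal D)/\rho_N\bigr).$$

On the unit cube initialized at its vertices, $B_N$ exceeds the largest number of binary digits in a coordinate by at most a constant.

**Theorem 2.** *Suppose that $f$ is $L$-Lipschitz and that there is no noise. For $t\le N$, every vertex of $\mathcal T_t$ has degree $O(B_N^{d-1})$. Consequently,*

$$E_N=O\bigl(NB_N^{d-1}\bigr),\qquad W_N=O\bigl(NB_N^{(d-1)\lfloor d/2\rfloor}\bigr).$$

*The constants depend only on $\mathcal D$, $|X_0|$, and $\lambda L$.*

The proof is in Appendix B. If $\rho_N$ is at least a fixed negative power of $N$, the number of simplices created is $N$ times a power of $\log N$ at most, which is well below $N^{2-1/d}$. Each insertion at most halves $\rho_N$, so always $B_N=O(N)$. In the plane, the examples of Theorem 1 therefore attain the bound $W_N=O(NB_N)$.

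## 5 | CASE STUDIES

We first give an explicit example and then construct the books needed for Theorem 1.

### 5.1 | A quadratic function on a tetrahedron

Let $X_0$ consist of $a_1=(3,0,0)$, $a_2=(-3,0,0)$, and the seeds $(2,2,0)$ and $(-2,0,2)$. Let $\mathcal D$ be their convex hull, and take

$$\lambda=1,\qquad f(\xi)=\tfrac12(\xi_2+\xi_3-\xi_1^2).$$

The sites are $s_1=(-1,0,0)$ and $s_2=(1,0,0)$. With $\phi_1=2$, $\phi_2=1$, and $\tau=2^{-n}$,

$$x_{1,n}=\bigl((-1)^n+\tau,\,2\tau,\,0\bigr),\qquad x_{2,n}=\bigl(-(-1)^n-\tau,\,0,\,2\tau\bigr).$$

Here $\kappa_{12}=\kappa_{21}=4$, the function $\pi_*$ equals $8$ at the anchors, and (B3) is immediate. This is a book of type $(2,2)$.

The difference $f(x_{j,n})-f(a_i)$ equals $4-\tau^2/2$ for even $n$ and $4+2\tau-\tau^2/2$ for odd $n$. It therefore lies in $[3.5,4.875]$. We obtain $\theta_i=8$ and $S_{j,n}\ge8+\tau/2$.

Each $x_{j,n}$ is within distance $2.7$ of its other anchor and within distance $5$ of every $x_{l,n'}$. The pair of anchors has score $6$. Thus all rival scores are below $7.6$, and $f$ is admissible. By Proposition 1, noiseless SIEVE has $\Theta(N^2)$ candidate edges after $N$ iterations.

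### 5.2 | Simplices and arbitrary polytopes

*Proof of Theorem 1(a).* Since $m+k-1=d$, we can choose an $(m-1)$-dimensional subspace $H$ and a basis $e_1,\dots,e_k$ of $H^\perp$, not necessarily orthogonal. Let the anchors form a regular simplex of unit side in $H$, centered at the origin. For small $\eta>0$, put

$$\phi_j=1,\qquad u_j=\eta(e_j-s_j).$$

The anchors and seeds are affinely independent. Let $\mathcal D=G$ be their convex hull. The face $F$ is spanned by the anchors, and $F_j$ by the anchors and the $j$th seed.

By cyclic symmetry, the sites have a common norm. Hence $\kappa_{ij}=\eta\|s_i-s_j\|^2$, which gives (B1). On $H$, we have $\pi_*(x)=\|x\|^2-\|s_1\|^2$. This is positive at the anchors, which gives (B2). Condition (B3) holds because each page is a simplex containing no initial points other than its vertices.

For a point of $H$ with barycentric coordinates $\mu_l$, the squared distance to $a_l$ is $-\mu_l$ plus a term independent of $l$. By (2), the unique smallest coordinate of $s_i$ is that of $a_i$. Thus $a_i$ is the unique farthest anchor from $s_i$. For small $\eta$, condition (4) holds with all $w_i=0$.

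Conditions (B1), (B2), and (4) persist under small changes of the vertices, with a smaller $\gamma$, and (B3) remains automatic. Lemma 1 and Proposition 1 finish the proof. □

*Proof of Theorem 1(b).* Choose an $(m-1)$-face $F$, place the origin in its relative interior, and let $H$ be its span. The cone generated by $\mathcal D$ projects onto a pointed $k$-dimensional cone in $H^\perp$. Its extreme rays correspond to the $m$-faces containing $F$. Choose $k$ linearly independent ray directions $e_j$, with corresponding faces $F_j$. Near the origin, $F_j$ coincides with $H+[0,\infty)e_j$.

Construct the $d+1$ anchors and seeds as in (a), and shrink them toward the origin by a common factor. If this factor is small, they lie in the required faces. The closed balls defined by (B2) and (B3) shrink by the same factor, so they contain no vertex of $\mathcal D$. By (D1) and (D2), each seed is then adjacent to all anchors. We obtain a book with $G=\mathcal D$ that satisfies (4). □

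### 5.3 | The unit cube

*Proof of Theorem 1(c).* Let $d\ge3$, and let $e_1,e_2,e_3$ be the first three coordinate vectors. Let $G$ be the face they span, and let $F=[0,e_1]$. The pages $F_1,F_2$ are the squares spanned by $e_1,e_2$ and by $e_1,e_3$. Take $a_1=e_1$ and $a_2=0$, so that $s_1=e_1/3$ and $s_2=2e_1/3$. We will force the first four samples to be, in some order,

$$x_{1,0}=(\tfrac12,\tfrac12,0),\quad z=(\tfrac12,0,\tfrac12),\quad z'=(\tfrac34,0,\tfrac14),\quad x_{2,0}=(\tfrac14,0,\tfrac14).$$

*The book in $X_4$.* With $\phi_1=\phi_2=1$, we have $u_1=(\frac16,\frac12,0)$ and $u_2=(-\frac1{12},0,\frac14)$. This gives (B1) and

$$\pi_*(\xi)=(\xi_1-\tfrac13)(\xi_1-\tfrac23)+\xi_2^2+\xi_3^2+\tfrac19(\xi_2+\xi_3).$$

This function equals $2/9$ at the anchors. At the other points of $X_4\cap G$, it is at least $1/16-1/36$. Thus (B2) holds.

In the coordinates of the respective squares, the circles in (B3) have centers $(\frac12,0)$ and $(\frac12,-\frac14)$. Neither has a point of $X_4$ inside it, and the second passes through $z'$. The edge requirement in (B3) is checked below.

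Condition (4) holds with $w_1=\gamma=0.1$ and $w_2=0$. Indeed, points belonging to site 1 have $\xi_1\le\frac12$. Points belonging to site 2 have $\xi_1\in[\frac58,\frac34]$ and lie within $\frac14$ of $F$, so

$$\|\xi\|-\|\xi-e_1\|=\frac{2\xi_1-1}{\|\xi\|+\|\xi-e_1\|}\ge\frac{1/4}{5/4}=0.2 .$$

*The function.* Take the smooth function from the proof of Lemma 1, with $X_4$ as the initial design. We change it near three isolated points. The triangulation $\mathcal T_0$ contains one diagonal of each page. Let $v_j$ be the end of this diagonal outside $F$, and raise $f(v_j)$ until the diagonal has score $A+0.2$. Raise $f(z)$ until $\{z,0\}$ has score $A+0.2$. Then $\{z,e_1\}$ has score $A+0.3$.

These four pairs have midpoints in $X_4$, so they are not rivals. The pair formed by $v_j$ and its other anchor has score at most

$$A+0.3-(\sqrt2-1)<A-0.1.$$

Pairs joining $v_1$, $v_2$, or $z$ to a nonanchor have score at most $A/2+O(1)$. Hence $f$ remains admissible for large $A$. All pairs other than the four distinguished ones have score at most $A+0.05$.

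*The first four iterations.* Each diagonal remains an edge until it is bisected. Its midpoint is then joined to the four corners of its square. In particular, $\{x_{1,0},e_1\}$ becomes an edge.

In $F_2$, the edge $\{z,e_1\}$ is bisected next, giving $z'$. The pair $\{z,0\}$ is still an edge, since the circle through $0,z,e_3$ has all other sampled points of $F_2$ outside it. Its bisection gives $x_{2,0}$. This point lies on the circumcircle of the Delaunay triangle $\{0,e_1,z'\}$, so the update rule joins it to $e_1$. Thus the first four samples are as claimed, and (B3) holds for $\mathcal T_4$.

The score comparisons used here are strict, so they survive small noise and small changes of $f$. The proof of Proposition 1 now applies from $X_4$ onward. No conditioning on the first four iterations is needed, because that proof is deterministic outside two explicit events concerning the errors.

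For $d=2$, keep only the first page and the first bisection. □

## 6 | CONCLUSIONS

The midpoint rule gives SIEVE no worst-case advantage over inserting arbitrary points into a Delaunay triangulation. For an implementation that maintains the triangulation, no time bound with exponent below $\lfloor d/2\rfloor+1$ holds for all polytopes and smooth functions. For noiseless Lipschitz responses, the number of simplices created is nevertheless nearly linear unless samples come extremely close to the boundary.

The bounds on simplices do not apply to implementations that compute only the Delaunay graph, which can be done without the full triangulation.<sup>16</sup> The quadratic bound on edges still applies to them. Our noiseless examples accumulate at finitely many boundary points, and we have not tried to make $\lambda L$ small. It remains open whether the same exponents occur for runs that fill the domain, or for the cube initialized at its vertices when $d\ge4$. The best power of $B_N$ in Theorem 2 is also open for $d\ge3$.

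## APPENDIX A: PROOF OF PROPOSITION 1

We identify the sampled points, show that every page receives a fixed fraction of them, and then count simplices.

No point is sampled twice, and all possible samples lie in a countable set. We may therefore attach an independent error $\epsilon(x)$ to each possible sample in advance. Choose $\bar\epsilon>0$ so that $4\lambda\bar\epsilon$ is smaller than the score gap in (A1) and $2\bar\epsilon<\inf(f(x_{j,n})-f(a_i))$. Let $\mathcal G$ be the event that $|\epsilon|\le\bar\epsilon$ on $X_N$. The observed errors are i.i.d., so

$$\mathbb P(\mathcal G^c)\le(N+|X_0|)\,\mathbb P(|\epsilon|>\bar\epsilon).$$

**Lemma A.1.** *On $\mathcal G$, for every $t\le N$, there are integers $n_j(t)\ge0$ with sum $t$ such that*

$$X_t=X_0\cup\{x_{j,n}:1\le j\le k,\ n\le n_j(t)\}.$$

*For each $j$, the leading pair containing $x_{j,n_j(t)}$ is an edge of $\mathcal T_t$.*

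*Proof.* On the affine hull of $F_j$, let $\pi_{j,n}$ be the power function vanishing at the anchors and at $x_{j,n}$. The point $x_{j,n+1}$ is the midpoint of two of its zeros, so $\pi_{j,n}(x_{j,n+1})<0$. Thus the affine function $\pi_{j,n+1}-\pi_{j,n}$ vanishes on $F$ and is positive on $F_j\setminus F$.

By (B3) and induction, for $n\ge1$ the function $\pi_{j,n}$ is positive at $x_{j,0},\dots,x_{j,n-1}$ and at every nonanchor of $X_0\cap F_j$.

Suppose that $X_t$ has the stated form. By (B1), points $x_{l,n}$ with $l\ne j$ lie outside $F_j$. If $n_j(t)\ge1$, then (D1) and (D2) show that $x_{j,n_j(t)}$ is adjacent to every anchor. If $n_j(t)=0$, the triangulation of $F_j$ has not changed, and (B3) gives the required edge.

All remaining edges are rivals, because the midpoint of an edge cannot be a vertex. By the choice of $\bar\epsilon$, they have smaller scores. Hence one of the $k$ current leading pairs is bisected, which completes the induction. □

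By (A2), (5), and Lipschitz continuity, $2^n(S_{j,n}-\theta_i)$ lies between two positive constants. Hence there is an integer $r\ge1$ such that

$$S_{j,n}>S_{l,n'}\quad\text{if }n'\ge n+r\text{ and }x_{j,n},x_{l,n'}\text{ belong to the same site}. \tag{7}$$

**Lemma A.2.** *Let $T$ and $Q$ be integers with $4k(r+m)\le T\le N$ and $1\le Q\le T/(4k)$. There is an event $\mathcal B$ with $\mathbb P(\mathcal B)\le2k^3m^2Q/T$ such that, on $\mathcal G\setminus\mathcal B$, we have $n_j(T)\ge Q$ for all $j$. Without noise, $\mathcal B$ is empty.*

*Proof.* Let $U_j=\{x_{j,n}:0\le n<Q\}$. Let $V_{l,i}$ consist of the points $x_{l,n}$ that belong to site $i$ and satisfy $Q+r\le n<T/k$. Then $|V_{l,i}|\ge T/(2km)$. Let $\mathcal B$ be the event that

$$\min_{U_j}\epsilon<\min_{V_{l,i}}\epsilon\quad\text{for some }i\text{ and some }j\ne l.$$

For a fixed triple, exchangeability bounds this probability by $Q/(Q+|V_{l,i}|)$. A union bound gives the stated estimate. The event is empty when all errors vanish.

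Suppose that $\mathcal G$ holds and $n_j(T)<Q$. Some $l\ne j$ has $n_l(T)\ge T/k$. For any page $p$ and any $x_{p,n}$ belonging to site $i$, put

$$Z_{p,n}=S_{p,n}+\lambda\bigl(\epsilon(x_{p,n})-\epsilon(a_i)\bigr).$$

For sampled points, this is the observed score of the leading pair. Let $n^\circ$ minimize $Z_{j,n}$ over $0\le n<Q$, and let $i$ be the site of $x_{j,n^\circ}$.

Every bisection in page $l$ up to time $T$ was chosen over an available leading pair in page $j$. Thus $Z_{l,n}\ge Z_{j,n^\circ}$ for all $n<T/k$. If $x_{l,n}\in V_{l,i}$, the anchor errors cancel in this inequality, and (7) gives $\epsilon(x_{l,n})>\epsilon(x_{j,n^\circ})$. Hence $\mathcal B$ occurs. □

Write $n^*(t)=\max_jn_j(t)$.

**Lemma A.3.** *There are constants $n_0$ and $C_0$ such that the following holds on $\mathcal G$ for $t\le N$. Let $\nu=(\nu_1,\dots,\nu_k)$ satisfy $n_0\le\nu_j\le n_j(t)-m$, with $x_{j,\nu_j}$ belonging to site $j$. Then*

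$$\Sigma_\nu=\{x_{j,\nu_j},\,x_{j,\nu_j+m}:1\le j\le k\}$$

*spans a simplex of $\mathcal T_t$. If $m=k+1$, then $\Sigma_\nu\cup\{x_{l,n}\}$ also spans a simplex, for some $x_{l,n}$ belonging to site $m$ with $n^*(t)-C_0\le n\le n^*(t)$.*

*Proof.* Put $\tau_j=2^{-\nu_j}$, and define $\pi$ by

$$\alpha_j=2^{-m}\|u_j\|^2\tau_j^2,\qquad \beta_j=-(1+2^{-m})\|u_j\|^2\tau_j\qquad(j\le k),$$

with $\alpha_m=0$ if $m=k+1$. As $n_0\to\infty$, the coefficients of $\pi$ tend to those of $\pi_*$, uniformly in $\nu$. By (B1), (B2), and (3), there are constants $c_1,C_1>0$ such that, for all large $n_0$, we have $\pi\ge c_1$ on $X_0\cap G$ and

$$c_1\tau\le\pi(s_i+\tau u_j)-\alpha_i\le C_1\tau\qquad(i\ne j,\ 0<\tau\le1). \tag{8}$$

Since $\alpha_i\ge0$, the function $\pi$ is positive at all points in (8). On the remaining rays, (3) gives

$$\pi(s_j+\tau u_j)=\|u_j\|^2(\tau-\tau_j)(\tau-2^{-m}\tau_j).$$

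The parameters of the points $x_{j,n}$ on this ray form a geometric progression with ratio $2^{-m}$. The two roots are consecutive terms. Therefore $\pi$ is empty for $X_t\cap G$, and its zeros there are exactly $\Sigma_\nu$.

The set $\Sigma_\nu$ has the same affine hull as the $2k$ points $s_j,s_j+u_j$, which are affinely independent by (B1). The first assertion follows from (D1) and (D2).

Now let $m=k+1$, so that $\dim G=2k$. Let $\psi$ be the affine function on the affine hull of $G$ for which $\psi(s_i+\tau u_j)$ equals $1$ if $i=m$ and $0$ otherwise. Put

$$\alpha=\min\{\pi(x)/\psi(x):x\in X_t\cap G,\ \psi(x)>0\}>0.$$

The power function $\pi-\alpha\psi$ is empty for $X_t\cap G$. Its zeros there are $\Sigma_\nu$ and the minimizers. Their convex hull lies in $\{\psi\ge0\}$ and has the simplex $\Sigma_\nu$ as a facet. By (D1), some minimizer spans a simplex with $\Sigma_\nu$.

A page attaining $n^*(t)$ has a sampled point belonging to site $m$ with index greater than $n^*(t)-m$. Thus (8) gives

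$$\alpha\le C_12^{m-n^*(t)}\le C_12^{-n_0}.$$

For large $n_0$, no point of $X_0$ can be a minimizer. Every minimizer is therefore some $x_{l,n}$ belonging to site $m$. By (8), it satisfies $c_12^{-n}\le\alpha\le C_12^{m-n^*(t)}$, which gives the required lower bound on $n$. □

*Proof of Proposition 1.* For large $N$, apply Lemma A.2 with

$$T=\lfloor N/(2k)\rfloor,\qquad Q=\lfloor\delta T/(4k^3m^2)\rfloor .$$

Then $\mathbb P(\mathcal B)\le\delta$. We prove (6) on $\mathcal G\setminus\mathcal B$. In the noiseless case, this covers every run, and we may take $\delta=1/2$.

At time $T$, there are at least $Q/(2m)$ choices for each $\nu_j$ in Lemma A.3. They remain valid up to time $N$. Hence $\mathcal T_N$ contains $\Omega(N^k)$ distinct simplices $\Sigma_\nu$. Each is a face of a $d$-simplex, and a $d$-simplex has at most $2^{d+1}$ faces. Thus $M_N=\Omega(N^k)$.

If $k\ge2$, the pairs $\{x_{1,\nu_1},x_{2,\nu_2}\}$ give $E_N=\Omega(N^2)$. If $k=1$, the bound $E_N=\Omega(N)$ is immediate. If $m=k$, the bound on $W_N$ follows from $W_N\ge M_N$.

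Finally, let $m=k+1$. Between times $T$ and $N$, the integer $n^*(t)$ increases from at most $N/(2k)$ to at least $N/k$, in steps of at most one. By Lemma A.3, each $\Sigma_\nu$ is joined during this period to at least $N/(2k(C_0+1))$ different points belonging to site $m$. The resulting simplices are distinct for different $\nu$, since $\Sigma_\nu$ consists of their vertices belonging to the other sites. Thus $W_N=\Omega(N^{k+1})$. □

## APPENDIX B: PROOF OF THEOREM 2

We show that each new sample $x$ is separated from earlier samples within its *Macbeath region* $\mathcal D\cap(2x-\mathcal D)$. These regions<sup>17</sup> are a standard tool for packing arguments near the boundary of a convex body.<sup>18</sup>

Let $h_t$ be the length of the longest edge of $\mathcal T_t$. Put $K=1+\lambda L$ and $\vartheta=1/(12K^2)$. An edge of length $\ell$ has score between $\ell$ and $K\ell$. Hence the edge selected from $\mathcal T_t$ has length at least $h_t/K$.

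**Lemma B.1.** *For $s\le t$, we have $h_t\le\sqrt2\,h_s$. Moreover, let $x$ be the midpoint selected from $\mathcal T_s$. If $x\pm v\in\mathcal D$ and $\|v\|\le h_s$, then $x+\vartheta v\notin X_s$.*

*Proof.* Write a point of $\mathcal D$ as a convex combination $z=\sum\mu_ip_i$ of the vertices of a simplex of $\mathcal T_s$. Every power function $\pi$ that is empty for $X_s$ satisfies

$$\pi(z)=\sum_i\mu_i\pi(p_i)-\sum_{i<j}\mu_i\mu_j\|p_i-p_j\|^2\ge-h_s^2/2. \tag{9}$$

An empty power function of the longest edge of $\mathcal T_t$ is also empty for $X_s$. It equals $-h_t^2/4$ at the midpoint of that edge. This proves the first assertion.

Now let $\pi$ be an empty power function of the edge selected from $\mathcal T_s$. Then $\pi(x)\le-h_s^2/(4K^2)$. By (9),

$$\pi(x+v)=2\pi(x)+2\|v\|^2-\pi(x-v)\le\tfrac52h_s^2 .$$

Convexity gives

$$\pi(x+\vartheta v)\le\Bigl(-\frac{1-\vartheta}{4K^2}+\frac{5\vartheta}2\Bigr)h_s^2<0.$$

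Thus $x+\vartheta v\notin X_s$. □

*Proof of Theorem 2.* Let $\omega_i(x)$ be the distance from $x\in\mathcal D$ to the hyperplane of the $i$th facet, and let $\mathbf n_i$ be its inward unit normal. Applying Lemma B.1 with $v=(x'-x)/\vartheta$ shows that no $x'\in X_s$ satisfies both

$$\|x'-x\|\le\vartheta h_s\qquad\text{and}\qquad|\omega_i(x')-\omega_i(x)|\le\vartheta\,\omega_i(x)\ \text{ for all }i. \tag{10}$$

Fix $t\le N$, and let $x\in X_t\setminus X_0$ have been selected from $\mathcal T_s$. Order the facets by increasing $\omega_i(x)$. In this order, greedily choose $d$ facets $i_1,\dots,i_d$ with linearly independent normals. There are only finitely many possible choices, so some $C_2=C_2(\mathcal D)$ has the following two properties:

- Each $\mathbf n_i$ is a linear combination of chosen normals $\mathbf n_{i_l}$ with $\omega_{i_l}(x)\le\omega_i(x)$. The absolute values of the coefficients sum to at most $C_2$.
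- Every vector $v$ satisfies $\|v\|\le C_2\max_l|\langle\mathbf n_{i_l},v\rangle|$.

The bisected edge has ends $x\pm v\in\mathcal D$, where $\|v\|\ge h_s/(2K)$ and $|\langle\mathbf n_i,v\rangle|\le\omega_i(x)$. Therefore

$$\omega_{i_d}(x)\ge c_2h_t,\qquad c_2=1/(2\sqrt2\,KC_2).$$

Put $\eta=\vartheta/C_2$. Fix a cubical grid whose cells have diameter $\min(\vartheta/\sqrt2,\eta c_2)\,h_t$. Define the *type* of $x$ to consist of its grid cell, its list $(i_1,\dots,i_d)$, and the values

$$\bigl\lfloor\log_{1+\eta}\omega_{i_l}(x)\bigr\rfloor,\qquad l=1,\dots,d-1,$$

with a special symbol when the distance is zero. Positive distances lie between $\rho_N$ and $\operatorname{diam}(\mathcal D)$. Thus only $O(B_N^{d-1})$ types occur in any ball of radius $h_t$.

Suppose that an earlier point $x'\in X_t\setminus X_0$ has the same type as $x$. Then

$$|\omega_{i_l}(x')-\omega_{i_l}(x)|\le\eta\,\omega_{i_l}(x)\qquad(l=1,\dots,d).$$

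For $l<d$, this follows from the logarithms. For $l=d$, it follows from the size of the grid cell. By the first property of $C_2$, the second condition in (10) holds. The first condition also holds, since $\|x'-x\|\le\vartheta h_t/\sqrt2\le\vartheta h_s$. This is a contradiction.

Each type therefore occurs at most once. All neighbors of a vertex lie within distance $h_t$, so its degree is at most $|X_0|+O(B_N^{d-1})$. This gives the bound on $E_N$. Finally, apply the upper bound theorem to the link of each new point, as in Section 4.1. Each insertion creates $O(B_N^{(d-1)\lfloor d/2\rfloor})$ simplices, which gives the bound on $W_N$. □
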